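# Optimal Regret in Large Social Networks with Side Observations and Unknown Interdependence of Preferences

Claude

*Autonomous unpublished manuscript*

Abstract— **An agent recommends one of $M$ actions to each of $N$ users for $T$ rounds, and every recommendation also yields observations for the user's neighbors. The preferences of nearby users depend on one another in a way that the agent is not told. We determine the optimal regret per user, to first order in $\log T$, on arbitrary networks that grow with $T$ at any rate. 1) We prove a local minimax lower bound given by a linear program. Each user's neighborhood must be distinguished from every conflicting neighborhood found in the network, with $\log T$ replaced by $\log(Tf)$ for a neighborhood of frequency $f$. 2) We give a single policy, using no model of the dependence, that attains this bound on every instance. 3) When $N\ge T^{1-o(1)}$, not knowing the dependence costs nothing to first order. The policy meets the Graves–Lai constant of every local rule that the preferences obey, taken with arbitrarily small tolerance. It is also Bayes optimal under every homogeneous finite-range Markov random field with finitely many types. The threshold on $N$ is sharp.**

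## I. Introduction

A social network offers a recommender two resources. A recommendation to one user can reveal how her friends would respond to it, and the preferences of friends are related. Buccapatnam, Eryilmaz, and Shroff [1] were motivated by the second resource and built a multi-armed bandit model of the first. For a fixed network with arbitrary preferences, they bounded the regret below by $\log T$ times the value of a covering linear program (LP), and they asked for policies that adapt to both the network and the preferences.

Exact regret constants that account for related preferences are available when the form of the relation is given to the agent [3], [4], [7]. It rarely is. A large network, however, repeats the same local situations many times, so the agent may hope to learn the relation while using it. We find exactly how much can be gained in this way. Our contributions are the following.

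- We derive a lower bound from an LP whose constraints couple the observations of whole neighborhoods and depend on how often each neighborhood occurs. It applies even to a policy that is told the preferences of all but $o(N)$ users.
- We propose a policy, Census-LP, that attains the bound. It is given only the horizon and the network, and it solves one LP.
- We show that, with $N\ge T^{1-o(1)}$ users, this policy does as well as an agent that knows the local law of the preferences. The gain over using only the overall distribution of preferences can be an arbitrarily large factor.

The main difficulty is that dependent preferences cannot be changed one user at a time. An alternative has to change a group of users. Copying a group from elsewhere in the network creates unfamiliar patterns along its boundary, and these can give the change away. We show that every statistically confusable neighborhood can be copied without creating such patterns (Lemma 1).

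Section II gives the model and Section III reviews earlier work. Section IV contains the results and proofs, Section V gives two case studies, and Section VI concludes.

## II. Model

There are $N$ users and a fixed number $M\ge2$ of actions. The network $G$ assigns to each user $i$ a set of neighbors $\mathcal N_i\ni i$. In each of $T$ rounds, the agent chooses an action for every user. Choosing $a$ for $j$ produces an independent Bernoulli observation with mean $\mu_{ia}$ for every $i$ with $j\in\mathcal N_i$. The observation with $i=j$ is the reward. If $a$ is chosen $T_{ja}$ times for $j$, the pair $(i,a)$ is observed $S_{ia}=\sum_{j\in\mathcal N_i}T_{ja}$ times. This is the model of [1] with Bernoulli rewards.

We call $\mu_i=(\mu_{ia})_a$ the *type* of user $i$, and $\mu=(\mu_i)_i$ the *population*. For $0<\delta\le1/4$, let $\Theta_\delta$ be the set of types in $[\delta,1-\delta]^M$ whose largest entry exceeds the others by at least $\delta$. Write $a(\mu_i)$ for the best action, $\mu_i^*$ for its mean, and $\Delta_{ia}=\mu_i^*-\mu_{ia}$. The regret is
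$$R_\mu=\sum_iR_{\mu,i},\qquad R_{\mu,i}=\sum_a\Delta_{ia}\,\mathbb E_\mu[T_{ia}].$$

Throughout, $L=\log T$, norms are sup norms, and $D$ is the Bernoulli Kullback–Leibler divergence. We use that $D(x\|y)\ge2(x-y)^2$, and that $D$ is $(1/\delta)$-Lipschitz in each argument on $[\delta,1-\delta]^2$. If $\theta\in\Theta_\delta$ and $a(\theta')\ne a(\theta)$, then some action $a$ has
$$|\theta_a-\theta'_a|\ge\delta/2,\quad\text{and hence}\quad D(\theta_a\|\theta'_a)\ge\delta^2/2.\tag{1}$$

Dependence between preferences runs along an undirected *peer graph* $H$ on the users. Degrees always refer to $H$.

**Definition 1:** *(Instance)* An instance is a sequence $(N,G,H,\mu)$ indexed by $T$, with $N\to\infty$, such that all types lie in $\Theta_\delta$ and $\deg i\le d|\mathcal N_i|$ for all $i$. The number $\delta$ and the positive integer $d$ do not depend on $T$. A policy knows $T$, $G$ and $H$, and may randomize.

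The main case is $H=G$, which may be any undirected network. The definition also allows any $H$ of bounded degree together with any $G$, including one with no side observations.

**Definition 2:** *(Patterns)* An *$r$-walk* is a walk in $H$ of at most $r$ steps in which every vertex except possibly the last has degree at most $r$. The ball $B_r(i)$ is the set of endpoints of $r$-walks from $i$. It has at most $b_r=(r+1)^r$ members. The *depth* of a member is the length of the shortest such walk to it.

An *isomorphism* $\sigma:B_r(i)\to B_r(j)$ is an isomorphism of the induced subgraphs that maps $i$ to $j$ and preserves $\min\{\deg,r+1\}$. The *$r$-pattern* $p_r(i,\lambda)$ is the ball $B_r(i)$ labeled with the types $\lambda_k$. The distance between $p_r(i,\lambda)$ and $p_r(j,\lambda')$ is $\min_\sigma\|\lambda-\lambda'\circ\sigma\|$, and is infinite if there is no isomorphism. For an $r$-pattern $p$, let $n_\tau(\mu;p)$ be the number of users $j$ with $p_r(j,\mu)$ within distance $\tau$ of $p$.

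When $r$ is understood, we call users of degree at most $r$ *light*. Isomorphisms preserve depth. Let $\rho\le r$, and let $k$ be either $i$ or a light user of depth at most $r-\rho$. Every $\rho$-walk from $k$ then stays in $B_r(i)$, and likewise for $\sigma(k)$ in $B_r(j)$. Hence $\sigma$ restricts to an isomorphism $B_\rho(k)\to B_\rho(\sigma(k))$.

A policy designed for one population has zero regret on it, so a lower bound must involve some perturbations. We allow only those that affect few users and make no pattern much more common than it was.

**Definition 3:** *(Variant)* An instance $\nu$ on the same graphs, possibly with a smaller $\delta$, is a variant of $\mu$ if the following hold for every fixed $r$ and $\tau>0$:

- (V1) All but $o(N)$ users $i$ have $\nu=\mu$ on $B_r(i)$.
- (V2) $n_\tau(\nu;p)\le T^{o(1)}\,(1+n_{2\tau}(\mu;p))$, uniformly over $r$-patterns $p$.

Every instance is a variant of itself.

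## III. Related Work

Lai and Robbins [2] found the optimal regret constant for unrelated actions. Graves and Lai [3] extended it to any known structure, and [4] gives a simpler general policy. Following [1], LP-based policies for side observations were developed in [5] and [6]. The closest exact result on related users is that of Saber, Ménard, and Maillard [7], who assume known bounds on the differences between users. The exact constants in these works concern a fixed problem as $T\to\infty$.

Other work exploits smoothness along a graph [8], or learns clusters [9] or a shared prior [10]. These papers fix a form of dependence and give bounds on the order of the regret. We know of no earlier work that finds the exact constant when the dependence between neighbors is unknown.

Several of our ideas have precedents. Learning from the empirical distribution of many decision problems is Robbins' compound approach [11]. Counting local contexts to handle unknown dependence is the idea of the universal denoiser [12], and describing a graph by its neighborhood frequencies comes from [13]. Tolerating polynomial regret on some alternatives is known to lower the Lai–Robbins constant [5], [14]. Our policy follows the outline of [15]: estimate, solve once, test, and fall back. The optimality criterion is modeled on Hájek's local minimax [16], and Lemma 2 is the change of measure of [2].

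## IV. Main Results

Fix $r\ge1$ and $0<\epsilon\le\delta^2/2$. Write
$$n(j)=n_\epsilon(\mu;p_r(j,\mu)),\qquad I_s(i,\lambda)=\sum_{k\in B_r(i)}\sum_as_{ka}D(\mu_{ka}\|\lambda_{ka}).$$
Let $V_{r,\epsilon}$ be the value of the following LP, in which $w\ge0$ counts plays and $s\ge0$ counts observations:
$$P(r,\epsilon):\quad\min\sum_{i,a}\Delta_{ia}w_{ia}$$
subject to
$$s_{ia}\le\min\Big\{\sum_{j\in\mathcal N_i}w_{ja},\ L/\epsilon\Big\}\quad\forall i,a,\tag{2}$$
$$s_{ia}D(\mu_{ia}\|\mu_i^*)\ge\log(T/N)\quad\forall i,\ a\ne a(\mu_i),\tag{3}$$
$$I_s(i,\mu\circ\sigma)\ge\log\big(T\,n(j)/N\big).\tag{4}$$
Constraint (4) is imposed for all $i,j$ with $a(\mu_i)\ne a(\mu_j)$ and all isomorphisms $\sigma:B_r(i)\to B_r(j)$.

Constraint (3) is that of the LP $P_1$ in [1], with $T/N$ in place of $T$. It guards against a user unlike anyone else. Constraint (4) guards against mistaking the neighborhood of $i$ for one that occurs elsewhere, and observations of the whole neighborhood count toward it.

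By (1), setting $w_{ia}=s_{ia}=L/\epsilon$ for all $a$ satisfies every constraint of user $i$. A feasible point stays feasible when $r$ increases or $\epsilon$ decreases, because isomorphisms restrict to smaller balls and $n(j)$ can only fall. Define
$$c(\mu)=\inf_{r,\epsilon}\ \limsup_{T\to\infty}\frac{V_{r,\epsilon}}{N\log T}.\tag{5}$$

**Theorem 1:** For every instance $\mu$,
$$\min_{\text{policies}}\ \ \sup_{\nu\text{ variant of }\mu}\ \ \limsup_{T\to\infty}\frac{R_\nu}{N\log T}=c(\mu).$$
The minimum includes policies designed for $\mu$. It is attained for all $\mu$ simultaneously by Census-LP (Algorithm 1).

The theorem follows from Propositions 1 and 2 below.

### A. Lower Bound

Fix an integer $\rho\ge1$ and numbers $\eta\in(0,1)$ and $\kappa\in(0,\delta/4]$. Set
$$m=\lceil1/(\eta\kappa^2)\rceil,\quad r=2d\rho m,\quad\epsilon=\kappa^2,\quad b=b_r,\quad\zeta=\delta^2\eta/4,\quad\delta_0=\delta^5\eta.$$
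In this subsection, "bounded", $C$ and $O(\cdot)$ refer to constants that depend only on these parameters and $M$.

Let $a(\mu_i)\ne a(\mu_j)$, and let $\sigma:B_r(i)\to B_r(j)$ be an isomorphism. Call a pair $(k,a)$ with $k\in B_r(i)$ *large* if $|\mu_{ka}-\mu_{\sigma(k)a}|>\kappa$. Given a set $J$ of large pairs, form $\mu^J$ by replacing $\mu_{ka}$ with $\mu_{\sigma(k)a}$ on $J$. A user $k$ is *touched* if $B_\rho(k)$ contains a changed user. The change is a *graft*, with *root* $i$ and *donor* $j$, if

- $J$ contains all large pairs of user $i$, and
- every touched user $k$ is a light member of $B_r(i)$ of depth at most $r-\rho$, with $\|\mu^J-\mu\circ\sigma\|\le\kappa$ on $B_\rho(k)$.

Every $\rho$-pattern created by a graft is therefore within $\kappa$ of one already present in $\mu$. In particular, the new types lie in $\Theta_{\delta/2}$. By (1) the root is changed, and her best action becomes $a(\mu_j)$.

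**Lemma 1:** Let $i,j,\sigma$ be as above. Suppose that $s_{ka}\ge\min\{\eta|\mathcal N_k|L,\,L/\epsilon\}$ for all $k,a$, and that $I_s(i,\mu\circ\sigma)<2L$. Then some $J$ defines a graft, and $s_{ka}<L/\epsilon$ on $J$.

*Proof:* A large pair contributes at least $2\kappa^2s_{ka}$ to $I_s$. It therefore has $s_{ka}<L/\epsilon$, and so $s_{ka}\ge\eta|\mathcal N_k|L$. Summing over large pairs gives $\sum|\mathcal N_k|<m$. Thus there are fewer than $m$ large pairs, and their users have degree at most $dm\le r$.

One of the $m$ shells $\{2\rho(u-1)<\text{depth}\le2\rho u\}$, $1\le u\le m$, contains no large pair. For this $u$, let $J$ consist of the large pairs of depth at most $2\rho(u-1)$. It contains all large pairs of $i$.

If $k$ is touched, a $\rho$-walk leads from $k$ to a changed user, and all its vertices are light. Reversing it shows that $k$ is light and has depth at most $2\rho u-\rho\le r-\rho$. So $B_\rho(k)$ lies within depth $2\rho u$, where every large pair belongs to $J$. ∎

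**Lemma 2:** Let populations $\nu,\nu'$ with types in $\Theta_{\delta_0}$ differ on a set $J$ of at most $Mb$ pairs, by at least $\kappa$ on each. Suppose $a(\nu_i)\ne a(\nu'_i)$, and let $x\in(0,1]$. Let $E$ be the event
$$T_{i,a(\nu_i)}\ge T/2,\qquad\sum_{(k,a)\in J}S_{ka}D(\nu_{ka}\|\nu'_{ka})\le\log(Tx)-\zeta L.$$
Then every policy satisfies $\mathbb P_\nu(E)\le C/L+CxT^{-\zeta/2}R_{\nu',i}$.

*Proof:* Generate the observations of each pair in advance as an i.i.d. sequence. On $E$ we have $S_{ka}\le L/(2\kappa^2)$ on $J$. By Kolmogorov's maximal inequality, the following holds with $\mathbb P_\nu$-probability at least $1-C/L$. For all $(k,a)\in J$ and $n\le L/(2\kappa^2)$, the log-likelihood ratio of the first $n$ observations is at most $nD(\nu_{ka}\|\nu'_{ka})+\zeta L/(2Mb)$.

On the intersection of this event with $E$, the likelihood ratio of the history is at most $xT^{1-\zeta/2}$. Hence $\mathbb P_\nu(E)\le C/L+xT^{1-\zeta/2}\mathbb P_{\nu'}(E)$. Finally, $R_{\nu',i}\ge(\delta_0T/2)\,\mathbb P_{\nu'}(E)$. ∎

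We next choose a bounded list of alternatives for each user. Partition the users into a bounded number of classes so that the $r$-patterns in a class are within distance $\zeta\delta\epsilon/(Mb)$ of each other. By (1), the members of a class share a best action. In each class, choose a *representative* $j$ that maximizes $n(j)$. An *edit* $e$ is one of the following:

- a graft whose donor $j$ is a representative, with weight $x_e=n(j)/N$;
- a *flip*, which replaces $\mu_{ia}$ by $\mu_i^*+\delta_0$ for one light root $i$ and one $a\ne a(\mu_i)$, with weight $x_e=1/N$.

Each user is the root of at most $K$ edits, where $K$ is bounded. An edit rooted at $i$ touches only light members of $B_r(i)$. Write $J_e$ for its changed pairs and $\mu^e$ for the resulting population, whose types lie in $\Theta_{\delta_0}$. Given counts $T_{ia}$, we say that $e$ is *missed* if
$$\sum_{(k,a)\in J_e}S_{ka}D(\mu_{ka}\|\mu^e_{ka})\le\log(Tx_e)-\zeta L.\tag{6}$$

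**Lemma 3:** Let $T_{ia}\ge0$ be arbitrary reals, and let $F$ be a set of users containing the root of every missed edit. Then
$$V_{r,\epsilon}\le\sum_{i\notin F}\sum_a\Delta_{ia}T_{ia}+M\eta NL+M|F|L/\epsilon.$$

*Proof:* Put $w_{ia}=L/\epsilon$ for $i\in F$, and $w_{ia}=T_{ia}+\eta L$ otherwise. Define $s$ by equality in (2). Then
$$s_{ka}\ge\min\{S_{ka}+\eta|\mathcal N_k|L,\ L/\epsilon\}.$$
It suffices to verify (3) and (4) for $i\notin F$.

Suppose (3) fails for $(i,a)$. Then $s_{ia}<L/(2\delta^2)<L/\epsilon$, so $s_{ia}\ge S_{ia}+\eta|\mathcal N_i|L$. This gives $|\mathcal N_i|\le m$, so $i$ is light. Moreover,
$$S_{ia}D(\mu_{ia}\|\mu_i^*+\delta_0)\le\log(T/N)-2\delta^2\eta L+\frac{L}{2\delta^2}\cdot\frac{2\delta_0}{\delta}\le\log(T/N)-\zeta L.$$
A flip rooted at $i$ is therefore missed, a contradiction.

Suppose (4) fails for $(i,j,\sigma)$. Replace $j$ by its representative, and compose $\sigma$ with an isomorphism realizing the distance between their patterns. This raises $I_s$ by at most $\zeta L$ and does not lower $n(j)$. We now have
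$$I_s(i,\mu\circ\sigma)<\log(Tn(j)/N)+\zeta L\le2L.$$
Lemma 1 gives a graft $e$ with $s_{ka}\ge S_{ka}+\eta L$ on $J_e$. Since $J_e$ contains the pair of user $i$ provided by (1), the left side of (6) is at most $I_s-\eta L\delta^2/2=I_s-2\zeta L$. So $e$ is missed, again a contradiction. ∎

**Proposition 1:** For every instance $\mu$, every policy and every $\eta\in(0,1)$, some variant $\nu$ of $\mu$ has
$$\limsup_{T\to\infty}\frac{R_\nu}{NL}\ge c(\mu)-(M+1)\eta.$$

*Proof:* *Step 1: Random edits.* Activate each edit $e$ independently with probability $x_e/L$, and let $X$ be the activated set. Measure distances in the subgraph of $H$ induced by the light users. Apply an activated edit if no other activated edit has its root within distance $2r$ of its own root, and call the result $\nu(X)$. The applied edits touch disjoint sets of users.

Let $\mathcal X$ be the family of sets $X$ that have no flip, at most $n(j)$ grafts from each representative $j$, and at most $N/\sqrt L$ edits in total. These three counts have means at most $M/L$, $Kn(j)/L$ and $KN/L$. By Markov's inequality, $\mathbb P(\mathcal X)\to1$. Let $\mathcal X^+$ consist of the sets obtained by adding at most one edit to a member of $\mathcal X$.

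*Step 2: Pattern counts.* Let $X\in\mathcal X^+$. At most $b(N/\sqrt L+1)=o(N)$ users are touched. We claim that, for all $\tau>0$, all $\rho'\le\rho$ and all $\rho'$-patterns $p$,
$$n_\tau(\nu(X);p)\le C\big(1+n_{\tau+\kappa+\epsilon}(\mu;p)\big).\tag{7}$$

Untouched users contribute at most $n_\tau(\mu;p)$ to the left side, and the one possible flip contributes at most $b$. Grafts from a representative $j$ touch at most $2b\,n(j)$ users. Suppose one of these, $k$, is counted.

Each of the $n(j)$ users $j'$ whose $r$-pattern is within $\epsilon$ of that of $j$ has an image of $k$ in $B_r(j')$. Under $\mu$, this image has $\rho'$-pattern within $\tau+\kappa+\epsilon$ of $p$. Both $j'$ and the image are light, so $j'$ lies in the $r$-ball of the image, and each image arises from at most $b$ users $j'$. Hence $n(j)\le b\,n_{\tau+\kappa+\epsilon}(\mu;p)$. Summing over the boundedly many representatives proves (7).

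*Step 3: Regret.* Let $R^+=\max_{X\in\mathcal X^+}R_{\nu(X)}$. Draw $X$ and run the policy on $\nu(X)$. Call $i$ *clear* if no activated edit has its root within distance $2r$ of $i$. Users who are not light are always clear. Clear users keep their types from $\mu$. Let $F$ consist of the users who are not clear, have $T_{i,a(\mu_i)}<T/2$, or are the root of a missed edit.

On the event $X\in\mathcal X$, the expected number of users who are not clear is $O(N/L)$. The expected number of clear users with $T_{i,a(\mu_i)}<T/2$ is at most $2R^+/(\delta T)$.

If $i$ is clear and $e$ is rooted at $i$, then $\nu(X)=\mu$ on $J_e$, and $\nu(X\cup\{e\})$ is $\nu(X)$ with $e$ applied. Also $\mathbb P(X)\le(L/x_e)\,\mathbb P(X\cup\{e\})$. Apply Lemma 2 with $x=x_e$ and sum over $X$. The probability that $X\in\mathcal X$, $i$ is clear, $T_{i,a(\mu_i)}\ge T/2$, and $e$ is missed is at most
$$\frac CL+CLT^{-\zeta/2}\sum_{X'\in\mathcal X^+}\mathbb P(X')\,R_{\nu(X'),i}.$$
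Summing over $e$ and $i$ gives
$$\mathbb E[\,|F|;\,X\in\mathcal X]=O(N/L)+O(LT^{-\zeta/2})R^+.$$
Taking expectations in Lemma 3 on the event $X\in\mathcal X$ yields
$$V_{r,\epsilon}\le(1+o(1))R^++(M\eta+o(1))NL.\tag{8}$$

*Step 4: A single variant.* Keep $\eta$ fixed, and take $\rho=1,2,\dots$ with $\kappa=\min\{\delta/4,1/\rho\}$. By (5) and (8), we can choose increasing horizons $T_\rho$ at which

- $R^+\ge(c(\mu)-(M+1)\eta)NL$,
- every $X\in\mathcal X^+$ touches at most $N/\rho$ users, and
- the constant in (7) is at most $L$.

At $T_\rho$, let $\nu$ be a population attaining $R^+$. At other horizons, let $\nu=\mu$. All types lie in $\Theta_{\delta_0}$, and $\delta_0$ does not depend on $\rho$. Since $\rho\to\infty$ and $\kappa+\epsilon\to0$, conditions (V1) and (V2) hold. ∎

### B. Census-LP policy

The policy estimates pattern frequencies by closely examining a few random neighborhoods. It then explores according to an empirical version of the LP. It trusts a user's estimated best action only if her whole neighborhood passes a test.

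Let $h=\lceil\log L\rceil$ and $\xi=L^{-1/4}$. Let $\bar r$ be the largest integer with $b_{\bar r}\le h$, and write $B(i)=B_{\bar r}(i)$. Let $\Gamma\subset\Theta_{1/h}$ be a $\xi$-net of $\Theta_{1/h}$ with at most $(1+1/\xi)^M$ points. To *estimate* a user's type in a phase, take a nearest point of $\Theta_{1/h}$ to the sample means of her assigned plays in that phase. We assume throughout that $T$ is large. For small $T$ the policy may be arbitrary.

**Algorithm 1: Census-LP**

1. *Screening.* Play each action $n_0=\lceil L^{3/4}\rceil$ times for every user. Obtain estimates $\hat\mu_i$, with best actions $\hat a_i$ and gaps $\hat\Delta_{ia}$. From now on, play $\hat a_i$ whenever $i$ has no assigned play.
2. *Census.* Select each user independently with probability $1/L$. For every user in the ball $B(j)$ of some selected $j$, play each action $\lceil4L^{3/2}\rceil$ times and obtain a new estimate $\tilde\mu$. For $\lambda\in\Gamma^{B(i)}$, let $\hat n(i,\lambda)$ count the selected $j$ with $p_{\bar r}(j,\tilde\mu)$ within $2\xi$ of $p_{\bar r}(i,\lambda)$.
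3. *Exploration.* Minimize $\sum\hat\Delta_{ia}w_{ia}$ subject to $0\le w_{ia}\le h^3L$, to $n_0\le s_{ia}\le\min\{\sum_{j\in\mathcal N_i}w_{ja},h^3L\}$, and to
$$\sum_{k\in B(i)}\sum_as_{ka}D(\hat\mu_{ka}\|\lambda_{ka})\ge\log\frac{T(1+\hat n(i,\lambda))}{N}+L^{4/5}\tag{9}$$
for all $i$ and all $\lambda\in\Gamma^{B(i)}$ with $a(\lambda_i)\ne\hat a_i$. Assign $\lceil w_{ia}\rceil$ plays of $a$ to user $i$.
4. *Test.* User $i$ passes if, for all $k\in B(i)$ and all $a$, the first $\lceil s_{ka}\rceil$ observations of $(k,a)$ in Phase 3 have mean within $2\xi$ of $\hat\mu_{ka}$. If she passes, play $\hat a_i$ until the end. Otherwise, play each action $\lceil4h^2L\rceil$ more times and commit to the best of these new sample means.

The right side of (9) is at most $2L$. By (1), the choice $w_{ia}=s_{ia}=h^3L$ for all $a$ satisfies the constraints of user $i$, so the LP is feasible. It has $NT^{o(1)}$ constraints.

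**Proposition 2:** Let $\nu$ be a variant of an instance $\mu$ with types in $\Theta_\delta$. For all fixed $r$ and $\epsilon\le\delta^2/2$, Census-LP satisfies
$$R_\nu\le V_{r,\epsilon}+\big(4M\delta^{-5}\sqrt\epsilon+o(1)\big)NL,\tag{10}$$
where $V_{r,\epsilon}$ is computed at $\mu$. Consequently, $\limsup R_\nu/(NL)\le c(\mu)$.

*Proof:* Let the types of $\nu$ lie in $\Theta_{\delta'}$. Take $T$ so large that $1/h\le\min\{\delta,\delta'\}$, $\bar r\ge r$ and $4\xi<1/h$. By Hoeffding's inequality, an estimate from $n$ plays per action has error above $\xi$ with probability at most $2Me^{-n\xi^2/2}$.

Call $i$ *accurate* if $\|\hat\mu_i-\nu_i\|\le\xi$. An accurate user has $\hat a_i=a(\nu_i)$. Call a selected user $j$ *miscounted* if $\|\tilde\mu_k-\nu_k\|>\xi$ for some $k\in B(j)$. Given the selection, this has probability at most $2Mh/T^2$. Let $\hat V$ be the value of the LP in Phase 3.

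*Step 1: We show that $R_\nu\le\mathbb E\hat V+o(NL)$.* Screening costs $O(NL^{3/4})$, and the assigned census plays cost $O(NhL^{1/2})$ in expectation. Accurate users incur no regret on unassigned plays. Their total cost in Phase 3 is at most $\hat V+NM(2\xi h^3L+1)$.

With probability at least $1-4Mhe^{-L^{1/4}/2}$, everyone in $B(i)$ is accurate and $i$ passes. The phases before commitment last $O(L^{3/2})$ rounds, and a user who fails commits wrongly with probability at most $M/T^2$. So all remaining regret is $o(N)$, apart from that of users who pass with $\hat a_i\ne a(\nu_i)$. We now bound this last part.

Round each type of $\nu$ to a nearest point of $\Gamma$, and call the result $\lambda$. Rounding preserves best actions. Condition on Phases 1 and 2, and suppose $\hat a_i\ne a(\nu_i)$. The schedule of Phase 3 is now fixed, so its samples are independent. By Chernoff's bound, user $i$ passes with probability at most
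$$\exp\Big(-\sum_{k\in B(i)}\sum_as_{ka}\inf_{|y-\hat\mu_{ka}|\le2\xi}D(y\|\nu_{ka})\Big).$$
Each infimum is at least $D(\hat\mu_{ka}\|\lambda_{ka})-6h\xi$. The total error in the exponent is at most $6Mh^5L^{3/4}\le L^{4/5}/2$. By (9), the probability of passing is therefore at most
$$\frac{N\,e^{-L^{4/5}/2}}{T\,(1+\hat n(i,\lambda))}.\tag{11}$$

Group together users whose patterns $p_{\bar r}(i,\lambda)$ are at distance zero. There are $e^{O(h^2)}$ groups. In a group of size $n$, the number $Y$ of selected users is binomial with parameters $n$ and $1/L$, so $\mathbb E[1/(1+Y)]\le L/n$.

Every selected member who is not miscounted contributes to $\hat n(i,\lambda)$ for each member $i$. By Markov's inequality, $\hat n(i,\lambda)\ge Y/2$ except with probability $4Mh/T^2$. A wrong pass costs at most $T$. By (11), the group therefore contributes at most
$$2NLe^{-L^{4/5}/2}+4Mhn/T.$$
The sum over groups is $o(N)$.

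*Step 2: The right side of (9).* Except with probability $2Mh/T$, at most $N/T$ users are miscounted. Since $\hat V\le NMh^3L$ always, the exceptional event contributes $o(N)$ to $\mathbb E\hat V$, and we exclude it from now on.

Set $\tau=\delta\epsilon^{3/2}/(4Mb_r)$. For any $i$ and $\lambda\in\Gamma^{B(i)}$, put $n=n_{2\tau}(\mu;p_r(i,\lambda))$. Restricting to $r$-balls and using (V2), with $3\xi\le\tau$, gives
$$\hat n(i,\lambda)\le n_{3\xi}(\nu;p_r(i,\lambda))+N/T\le T^{o(1)}(1+n)+N/T.$$
Uniformly in $i$ and $\lambda$, the right side of (9) is thus at most
$$A(i,\lambda)+o(L),\qquad A(i,\lambda)=\log^+\big(T\max\{1,n\}/N\big),\tag{12}$$
where $\log^+=\max\{\log,0\}$.

*Step 3: The left side of (9).* Let $(w,s)$ now be optimal for $P(r,\epsilon)$ at $\mu$. We may assume that $w\le L/\epsilon$, and that $w_{ia}=s_{ia}=L/\epsilon$ for $a=a(\mu_i)$. We claim that, whenever $a(\lambda_i)\ne a(\mu_i)$,
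$$I_s(i,\lambda)\ge A(i,\lambda)-\delta^{-3}\sqrt\epsilon\,L.\tag{13}$$

If $n\ge1$, choose $j$ and $\sigma$ with $\|\lambda-\mu\circ\sigma\|\le2\tau$ on $B_r(i)$. Then $a(\mu_j)=a(\lambda_i)$ by (1), and $n(j)\ge n$ because $4\tau\le\epsilon$. Replacing $\mu\circ\sigma$ by $\lambda$ in (4) loses at most $Mb_r(L/\epsilon)(4\tau/\delta)=\sqrt\epsilon L$. Since also $I_s\ge0$, this gives (13).

If $n=0$, let $a=a(\lambda_i)$. When $\lambda_{i,a(\mu_i)}\le\mu_i^*-\sqrt\epsilon$, the pair $(i,a(\mu_i))$ alone contributes $2L$ to $I_s$. Otherwise $\lambda_{ia}>\mu_i^*-\sqrt\epsilon\ge\mu_{ia}$, so
$$D(\mu_{ia}\|\lambda_{ia})\ge D(\mu_{ia}\|\mu_i^*)-\sqrt\epsilon/\delta\ge(1-\delta^{-3}\sqrt\epsilon)\,D(\mu_{ia}\|\mu_i^*).$$
Then (3) gives (13) if $\delta^{-3}\sqrt\epsilon\le1$, and (13) is trivial otherwise.

*Step 4: A feasible point for Phase 3.* Let $\eta=4\delta^{-5}\sqrt\epsilon$, and add $\eta L$ to every $w_{ia}$ and $s_{ia}$. Then make two repairs:

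- If someone in $B_r(i)$ is not accurate, set $w_{ia}=s_{ia}=h^3L$ for all $a$.
- Otherwise, if $\nu\ne\mu$ on $B_r(i)$, add a further $16L/\delta'^2$ to $w_{ia}$ and $s_{ia}$ for all $a$.

For large $T$, these changes only increase variables and respect the bounds of Phase 3. Repaired users satisfy (9) by (1), where in the second case we use $\hat\mu_i\in\Theta_{\delta'/2}$.

For any other user, $\hat a_i=a(\mu_i)$ and $\|\hat\mu-\mu\|\le\xi$ on $B_r(i)$. By (1), the left side of (9) is at least $I_s(i,\lambda)+\eta L\delta^2/2-O(h\xi L)$, with $s$ as in Step 3. By (13), this is at least $A(i,\lambda)+\delta^{-3}\sqrt\epsilon L-o(L)$, which exceeds (12).

The users in the first repair cost $o(N)$ in expectation. Those in the second cost $o(NL)$ by (V1). All other users have $\hat\Delta_{ia}\le\Delta_{ia}+2\xi$. Hence $\mathbb E\hat V\le V_{r,\epsilon}+M\eta NL+o(NL)$, which proves (10). The final assertion follows because $V_{r,\epsilon}$ does not increase as $\epsilon\downarrow0$. ∎

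For $\nu=\mu$, the $o(1)$ in (10) is uniform over populations with types in $\Theta_\delta$, since choosing a worst one at each horizon defines an instance.

### C. Local rules and Markov random fields

We now compare Census-LP with agents that are told how preferences are related.

A *local rule* is any set $\mathcal A$ of $\rho$-patterns, for a fixed $\rho$. A population *obeys it within $\kappa$* if every user's $\rho$-pattern is within $\kappa$ of a member of $\mathcal A$. On a graph of bounded degree, a rule can say that friends have close types, that each type lies near the average of the neighboring types, or that communities have a minimum size.

Let $\Lambda_\kappa$ be the set of populations $\lambda$, with types in $\Theta_{\delta/2}$, such that

- $\lambda$ obeys $\mathcal A$ within $\kappa$,
- $a(\lambda_i)\ne a(\mu_i)$ for some $i$, and
- $\lambda_{ka}=\mu_{ka}$ whenever $a=a(\mu_j)$ for some $j\in\mathcal N_k$.

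The Graves–Lai constant [3] for an agent that knows the rule with tolerance $\kappa$ is
$$\mathrm{GL}_\kappa(\mu)=\inf\Big\{\sum_{i,a}\Delta_{ia}z_{ia}:\ z\ge0,\ \sum_{k,a}\sum_{j\in\mathcal N_k}z_{ja}D(\mu_{ka}\|\lambda_{ka})\ge1\ \ \forall\lambda\in\Lambda_\kappa\Big\}.$$

**Corollary 1:** Suppose $N\ge T^{1-o(1)}$. For every local rule that $\mu$ obeys exactly and every $\kappa>0$, Census-LP satisfies
$$R_\mu\le\mathrm{GL}_\kappa(\mu)\log T+o(N\log T).$$

*Proof:* Since $\mathrm{GL}_\kappa$ is nondecreasing in $\kappa$, assume $\kappa\le\delta/4$. Fix $\eta$ and use the parameters of Section IV-A. Given a feasible $z$, put $T_{ia}=z_{ia}L$, and add $L/\epsilon$ when $a=a(\mu_i)$.

No flip is missed for large $T$, because $\log(T/N)<\zeta L$. If a graft changes a pair $(k,a)$ with $a$ best for a member of $\mathcal N_k$, the left side of (6) is at least $2L$. Any other graft has $\mu^e\in\Lambda_\kappa$, so the left side is at least $L$. Thus no edit is missed.

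Lemma 3 with $F=\emptyset$ gives $V_{r,\epsilon}\le\mathrm{GL}_\kappa(\mu)L+M\eta NL$. The same bound holds for all smaller $\epsilon$. Apply (10), and let $\epsilon$ and then $\eta$ tend to zero. ∎

Next, fix a finite set of types $\Theta'\subset\Theta_\delta$ and a function $\psi\ge0$ on isomorphism classes of $\rho$-patterns with types in $\Theta'$. Consider the prior
$$\Pi(\mu)\propto\prod_i\psi\big(p_\rho(i,\mu)\big),$$
where the product is assumed not to vanish identically. On graphs of bounded degree, these priors include Potts models and models with hard constraints. We assume no decay of correlations.

**Corollary 2:** Suppose $N\ge T^{1-o(1)}$. The Bayes regret of Census-LP under $\Pi$ exceeds that of the best policy that knows $\Pi$ by $o(N\log T)$.

*Proof:* Take $\kappa\le\delta/4$ smaller than every nonzero difference between entries of types in $\Theta'$, and fix $\eta$. A graft then reproduces $\mu\circ\sigma$ exactly on the $\rho$-ball of each touched user. If $\Pi(\mu)>0$, it changes at most $b$ factors of $\Pi(\mu)$, each to a positive value. Since $\psi$ takes finitely many values, $\Pi(\mu)\le C\,\Pi(\mu^e)$. For a fixed root $i$, each population equals $\mu^e$ for only boundedly many pairs $(\mu,e)$, because $\mu=\mu^e$ outside $B_r(i)$.

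Consider any policy, with Bayes regret $\bar R$, and run it on $\mu\sim\Pi$. No flip is missed for large $T$. Let $F$ consist of the roots of missed grafts and the users with $T_{i,a(\mu_i)}<T/2$. Lemma 2, with $x_e\le1$, gives
$$\mathbb E|F|=O(N/L)+O(T^{-\zeta/2})\bar R.$$
By Lemma 3, $\mathbb E_\Pi V_{r,\epsilon}\le(1+o(1))\bar R+(M\eta+o(1))NL$. The optimal $\bar R$ is $O(NL)$ by (10). Average (10) over $\Pi$ and conclude as in Corollary 1. ∎

## V. Case Studies

**Case Study 1:** *(Communities)* Let $G=H$ be a cycle on $N=\lceil T^\beta\rceil$ users, with $\mathcal N_i=\{i-1,i,i+1\}$ and $M=2$. Place $\lceil T^\gamma\rceil$ evenly spaced blocks of $\ell$ consecutive users of type $(\frac12,\frac34)$, where $0\le\gamma<\beta$. All other users have type $(\frac12,\frac14)$.

Take $r\ge\ell+1$. A user $j$ in a block has $n(j)=\Theta(T^\gamma)$. Away from the blocks, (4) requires the sum of $s_{k2}$ over every $\ell$ consecutive users to be at least $((1-\beta+\gamma)L+O(1))/D(\frac14\|\frac34)$. The $o(N)$ users near the blocks can be satisfied at cost $o(NL)$.

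Outside the blocks, a play of action 2 costs $1/4$ and yields three observations. Summing the constraints shows that uniform exploration is optimal to first order. Therefore
$$c(\mu)=\frac1{12}\max\left\{\frac{(1-\beta)^+}{D(\frac14\|\frac12)},\ \frac{(1-\beta+\gamma)^+}{\ell\,D(\frac14\|\frac34)}\right\}.$$

The fixed-network constraints of [1] give the larger constant $1/(12D(\frac14\|\frac12))$. If $H$ is replaced by the empty graph, patterns record only the distribution of types, and the formula holds with $\ell$ replaced by 1. For $1\le\beta<1+\gamma$, learning how neighbors are related thus saves a further factor of exactly $\ell$. Census-LP obtains this saving without being told that communities exist.

**Case Study 2:** *(Unpopular actions)* Suppose all users share a best action, so that every other action is suboptimal for everyone. There are no constraints (4), and $V_{r,\epsilon}=v(\mu)\log^+(T/N)$, where
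$$v(\mu)=\min\Big\{\sum_{i,a}\Delta_{ia}z_{ia}:\ z\ge0,\ \sum_{j\in\mathcal N_i}z_{ja}\ge\frac1{D(\mu_{ia}\|\mu_i^*)}\ \ \forall i,\ a\ne a(\mu_i)\Big\}$$
is the gap-weighted form of $P_1$ in [1].

Here the lower bound also holds at $\mu$ itself for every *uniformly good* policy, meaning one with regret $o(NT^u)$ on every instance for all $u>0$. To see this, note that the worst flip at each horizon defines an instance, so $R_{\mu^e}=o(NT^{\zeta/4})$ uniformly over flips. There are no grafts. Let $F$ consist of the roots of missed flips and the users with $T_{i,a(\mu_i)}<T/2$. Lemma 2 with $\nu=\mu$ and $x=1/N$ gives $\mathbb E|F|=o(N)$. Lemma 3, with $\eta\downarrow0$, then yields
$$R_\mu\ge v(\mu)\log^+(T/N)-o(N\log T).$$

For identical users on a cycle, $v(\mu)=\Theta(N)$. An agent that knows the common type has zero regret, and the corresponding rule has $\mathrm{GL}_\kappa=0$ for $\kappa<\delta/2$. Hence, when $N=\lceil T^\beta\rceil$ with $0<\beta<1$, no uniformly good policy satisfies the conclusion of Corollary 1 or Corollary 2.

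## VI. Conclusion and Future Work

To first order, the optimal regret of a large network is determined by its side observations and the frequencies of its local preference patterns. One policy attains it without a model of how preferences are related. Once there are about as many users as rounds, being given a local model brings no first-order advantage. Two limitations suggest further work.

*Sharper error terms:* Our results assume a known horizon and gaps bounded away from zero, and the error $o(N\log T)$ vanishes slowly relative to $N\log T$. When $c(\mu)=0$, as on a star, they do not identify the order of the regret.

*Weak dependence on many peers:* A tendency that changes pattern frequencies by constant factors changes (4) by only $O(1)$. If a user has about $\log T$ peers but few side observations, many such tendencies could add up to a first-order effect. Definition 1 excludes this regime.
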